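# A Forecast-Free Ridesharing Auction Whose Mean-Field Equilibria Are All Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Surge pricing infers scarcity from the number of online drivers, which drivers can manipulate. Yu, Ma and Wierman showed that this leads to equilibrium price cycles, and asked for mechanisms that learn from participants while withstanding their coordination. We give one. Drivers name their prices, each rider is offered the driver with the lowest price plus waiting cost, and the platform adds a pick-up bonus. Our model is non-atomic, with Poisson driver locations and finitely many regions, private driver types and market scenarios. Drivers share information about the scenario that the platform lacks. Over any finite horizon, Nash equilibria exist, and each attains the welfare of a planner who has all participants' information. In a stationary one-region market, the equilibrium path is unique and monotone. A payoff-maximizing cartel with a share $\beta$ of every driver type, facing best-responding outsiders, destroys at most a fraction $\beta/e+O(\beta^2)$ of the gains from trade, and $1/e$ is tight. The bonus is a subsidy, and prices are not rate-limited.

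## 1 Introduction

Drivers often know things that a ridesharing platform does not, such as their own costs or when a local event will end. A platform can use this knowledge by letting prices respond to driver behavior. Doing so also lets drivers move prices.

Yu, Ma and Wierman (2022), henceforth YMW, analyze the best-known instance: drivers log off together, wait for the price to rise, and return. They show that the resulting cycles can be Nash equilibria, in one example losing about half of welfare. Their remedy is a price floor. Its guarantee covers threshold strategies in one stationary region whose supply and demand are known.

YMW note that other collective strategies may survive a floor. They also leave open multiple regions, incomplete information, and the trade-off between learning from participants and being vulnerable to them. This suggests three questions.

1. *Can one mechanism exclude inefficient equilibria for all driver strategies?*
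2. *Can it do so across a city, without forecasts of supply or demand?*
3. *How much is lost if drivers make binding agreements?*

### 1.1 Contributions

We answer these questions with a *pick-up bonus auction*. In its simplest use, a driver quotes a base price and a charge per minute of pick-up. The rider is offered the driver whose quote plus the rider's waiting cost is lowest, and pays that quote. The platform adds $\alpha$ times the pick-up cost of the two parties, where average pick-up time scales as the number of drivers to the power $-\alpha$. In the plane, $\alpha=1/2$. The platform needs only $\alpha$, the riders' cost of time, and the pick-up times for the current request.

**The Model.** Time is continuous and drivers are non-atomic. They move among finitely many states, which encode locations, trips in progress and private costs. Supply and demand follow a finite scenario tree that all drivers observe. The drivers around each request form a Poisson process, which reproduces YMW's formula for the en route time.

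**Main Results.** Over any finite horizon, the welfare lost under *any* strategy profile is at most the drivers' total regret. Hence every Nash equilibrium is exactly optimal, and one exists (Theorem 4.1). Strategies may be asymmetric, randomized and history-dependent.

In YMW's stationary region with an infinite horizon, the equilibrium path is unique. It converges monotonically to a steady state with higher welfare than their socially optimal steady state (Theorem 5.1). By contrast, even freezing a posted price at its optimal level leaves equilibria with recurrent blackouts (Proposition 2.1).

Finally, suppose that a coalition binds its members and maximizes their total payoff, while other drivers best respond. It destroys at most $1/e$ of what its members could earn by individually breaking a complete strike, and this constant is tight. If it holds a share $\beta<1$ of every driver type, it retains at least a fraction $1/(1+w)$ of the optimal gains from trade, where $we^w=\beta/(e(1-\beta))$. This is tight to first order in $\beta$ (Theorems 6.1 and 6.2).

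### 1.2 Related Work

Ma, Fang and Parkes (2022) obtain optimal, incentive-aligned and budget-balanced prices when the platform knows future supply and demand. The closest guarantee to ours is that of Cashore, Frazier and Tardos (2022), whose equilibria are all optimal in a stochastic fluid network. Their platform knows the scenario tree and repeatedly solves a stochastic program. Neither paper has pick-up times that depend on driver density, the externality that sustains YMW's cycles. We include it, remove the need for forecasts, and treat cartels, at the cost of a subsidy.

Castillo, Knoepfle and Weyl (2017) identify the failures caused by long pick-ups. Li, Dimakis and Courcoubetis (2025) find arbitrarily inefficient stationary equilibria and obtain uniqueness by tuning matching radii. Arnott (1996) shows that efficient taxi service needs a subsidy equal to the cost of idle time, which our bonus equals in steady state. Brancaccio et al. (2023) derive corrective prices for transport networks from their primitives. Schröder et al. (2020) and Tripathy, Bai and Heese (2023) study collusive log-offs under surge pricing.

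We use several known ideas. Paying marginal contributions in search markets goes back to Mortensen (1982). The efficiency of second-price auctions with Poisson entry, and the concavity behind it, appear in McAfee (1993), Albrecht, Gautier and Vroman (2014), and Jehiel and Lamy (2015); see also Dughmi, Roughgarden and Yan (2011). Theorem 4.1 carries this principle to a dynamic network, in the spirit of potential mean field games (Lasry and Lions, 2007). Our allocation rule is a scoring auction (Che, 1993). The bonus uses the integration by parts of Myerson (1981), which here removes any need to know the rider's value.

The Lyapunov function in Section 5 is that of Cass and Shell (1976). Section 6 uses an equal-revenue calculation familiar from Syrgkanis and Tardos (2013). Babaioff, Paes Leme and Sivan (2015) bound welfare in terms of the largest seller's share, for best-response pricing in a static market.

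## 2 Model & Preliminaries

Time runs over $[0,T]$. A scenario is drawn from a finite set, and drivers learn about it through common news at finitely many times. News may include signals that serve only for coordination. Every quantity indexed by $t$ may depend on the news received by time $t$. All time-dependent primitives are bounded and measurable.

**Drivers.** Each driver has a state $x$ in a finite set, and $N_x(t)$ is the mass in state $x$, online or not. A *population* $\mathcal P$ consists of initial masses $N_x(0)$ and arrival rates $\gamma_x(t)\ge0$. Taking $\gamma=0$ gives a fixed pool.

In state $x$, a driver chooses one of finitely many actions $b$, such as waiting, relocating or working elsewhere. She incurs cost at rate $c^b_x(t)$, possibly negative, and jumps to state $y$ at rate $Q^b_{xy}(t)$. She receives a terminal payoff $g_x$ at time $T$.

**Riders.** There are finitely many request types $j$, such as origin–destination pairs, arriving at rates $\lambda_j(t)$. A rider has an independent private value $V\ge0$, with $\bar F_j(v)=\Pr[V\ge v]$. She incurs a cost $c_r\ge0$ per unit of pick-up time, and leaves if not matched on arrival.

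**Pick-ups.** Fix $\alpha>0$, let $\mu(z)=z^{1/\alpha}$, and assume $\mathbb E V^{1+1/\alpha}<\infty$ for every type. For each type-$j$ request, the pick-up times of state-$x$ drivers form a Poisson process with mean measure
$$N_x(t)\,m_{jx}(t)\,d\mu(z).$$
Here $m_{jx}\ge0$, with $m_{jx}=0$ if these drivers cannot serve the request. The processes are independent, and each point is a uniformly random driver in that state. With one state and $n$ drivers, the mean time to the nearest is $\Gamma(1+\alpha)(mn)^{-\alpha}$. This is YMW's $\eta(n)=\tau n^{-\alpha}$.

A trip with pick-up time $z$ costs the driver $\kappa_{jx}(t)+k_xz$, where $c_r+k_x>0$. It moves her to state $y$ with probability $\pi_{jx}(y\mid z)$, which is Lipschitz and real-analytic in $z>0$. Travel is represented by chains of states, so a long pick-up can delay later work. Analyticity is used only to exclude ties in the existence proof.

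**Welfare.** Welfare is the expected value of served riders, minus all costs, plus terminal payoffs. A *policy* chooses drivers' actions and assigns at most one driver to each request. It may use everything that any participant knows at the time, including $V$. Let $\mathrm{OPT}(\mathcal P)$ be the supremum of welfare over policies. As usual in non-atomic models, individual randomness averages out, so masses and flows depend only on the common news.

### 2.1 Blackouts under a Posted Price

In YMW's market, drivers arrive at rate $\lambda_d$, incur a time cost $c_d>0$, and leave after one trip. At price $p$ with $n$ drivers online, trips occur at rate $\lambda_r\bar F(p+c_r\eta(n))$, and none occur if $n=0$. Their socially optimal steady state (SOSS) satisfies
$$\lambda_r\bar F(p^*+c_r\eta(n^*))=\lambda_d,\qquad \lambda_d|\eta'(n^*)|=\frac{c_d}{c_r+c_d}.$$
The strongest form of floors and smoothing is to hold the price at $p^*$. Even this does not keep drivers online.

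**Proposition 2.1.** *In YMW's model, fix the price at $p^*$ and start with $n^*$ drivers. For any period length and any $0<f<1/2$, it is a Nash equilibrium for all drivers to be offline during exactly the first fraction $f$ of every period.*

*Proof.* The total mass satisfies $N\ge n^*$ and $\dot N\le\lambda_d$. So the net trip payoff $p^*-c_d\eta(N(t))$ rises at rate at most $c_d\lambda_d|\eta'(n^*)|\le c_d$, and an earlier dispatch is always weakly better. No dispatch is available during a blackout, so the proposed strategy is a best response.

Its payoff is finite. Since $N$ grows only during blackouts, $N(t)\le f\lambda_dt+O(1)$. An online driver is dispatched at rate at least $\lambda_d/N(t)$. Her waiting time therefore has the integrable tail $O(t^{-(1-f)/f})$. ∎

### 2.2 The Auction

**Definition 2.2 (Pick-up bonus auction).** At each time and for each request type, a driver is either offline or has on file an *ask* $a(z)$ for each pick-up time $z$. Her *score* is $s(z)=a(z)+c_rz$. When a request arrives:

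1. The platform finds the online driver with the lowest score, breaking ties uniformly.
2. The rider sees that driver's ask and pick-up time, and accepts if $V\ge s(z)$.
3. On acceptance, the rider pays $a(z)$ and the driver receives $a(z)+\alpha z\,s'(z)$.

A score is *admissible* if it is $K$-Lipschitz and $s(z)\ge z/K-K$ for some $K>0$. A *strategy* chooses actions and admissible scores, with one $K$, using the news, the driver's own history and private randomness. A *profile* measurably assigns strategies to drivers, with a common but arbitrary $K$. Deviations may use any other $K$.

A driver's *regret* is her best attainable expected payoff against the profile minus her actual expected payoff. A profile is a *Nash equilibrium* if almost every driver has zero regret.

## 3 Drivers' Best Response

Fix a profile, a time and a request type, and suppress these indices. The scores of online drivers form a Poisson process. Let $M(v)<\infty$ be the expected number at most $v$.

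A driver in state $x$ meets requests with pick-up time in $dz$ at rate $\lambda_jm_{jx}\,d\mu(z)$. By the Poisson property, her rivals' scores still have mean measure $dM$. Let $G(v)$ be her probability of getting the trip with score $v$. Then $G$ is nonincreasing, $G\le\bar F$, and $G=\bar Fe^{-M}$ outside a countable set. Define
$$\Psi(v)=\int_v^\infty G(v')\,dv'.$$

**Lemma 3.1.** *For all admissible $s$ and $\theta$,*
$$\int \alpha z s'(z)\,G(s(z))\,d\mu(z)=\int\Psi(s(z))\,d\mu(z), \tag{1}$$
$$\int\big(s+\alpha zs'-\theta\big)\,G(s)\,d\mu\ \le\ \int\Psi(\theta)\,d\mu . \tag{2}$$
*Equality holds in (2) when $s=\theta$.*

*Proof.* Since $\alpha z\mu'(z)=\mu(z)$, the left side of (1) is $-\int\mu(z)(\Psi\circ s)'(z)\,dz$. Integrate by parts. The moment assumption makes the integrals absolutely convergent. The boundary terms vanish because $\mu(0)=0$ and
$$\mu(z)\Psi(s(z))\le z^{1/\alpha}\,\mathbb E(V+K-z/K)^+\to0 .$$
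For (2), combine (1) with $\Psi(s)+(s-\theta)G(s)\le\Psi(\theta)$, which holds because $G$ is nonincreasing. ∎

So although a driver is paid from her own quote, she does best by quoting her true cost. Equation (1) has two further consequences.

First, $vG(v)+\Psi(v)=\mathbb E[Y;\text{she gets the trip}]$, where $Y$ is the minimum of $V$ and the best rival score. Expected pay is therefore the same as if the winner received
$$\min\{V,S_2\}-c_rz, \tag{3}$$
where $S_2$ is the second-lowest score. A lone driver who breaks a blackout earns, in expectation, the entire surplus she creates.

Second, the expected bonus per request is $\int\Psi\,dM=\int\bar FMe^{-M}dv$, and expected rider surplus is $\int\bar F(1-e^{-M})\,dv$. Let $\varphi(M)=1-(1+M)e^{-M}\ge0$. Riders and the platform together receive
$$R=\mathbb E\int_0^T\sum_j\lambda_j\int\bar F_j(v)\,\varphi(M_j(t,v))\,dv\,dt\ \ge 0. \tag{4}$$
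Welfare is $W=R+U$, where $U$ is the total payoff of drivers.

We next describe the continuation payoff $u_x(t)$. The *true score* includes the opportunity cost of a trip:
$$\theta_{jx}(t,z)=\kappa_{jx}(t)+(c_r+k_x)z+u_x(t)-\sum_y\pi_{jx}(y\mid z)\,u_y(t).$$
Put
$$L_x^bu=\sum_yQ^b_{xy}(u_y-u_x)-c_x^b,\qquad \sigma_x=\sum_j\lambda_jm_{jx}\int\Psi_j(\theta_{jx})\,d\mu .$$
The Bellman equation is
$$-\dot u_x=\max_bL^b_xu+\sigma_x,\qquad u(T)=g. \tag{5}$$
At a news time, $u(t-)$ is the conditional expectation of $u(t)$ given earlier news. For a population $\mathcal P'$ with data $(N(0),\gamma)$, write
$$\langle u,\mathcal P'\rangle=\mathbb E\Big[u(0)\cdot N(0)+\int_0^Tu\cdot\gamma\,dt\Big].$$

**Lemma 3.2.**

*(a) Equation (5) has a unique solution. It is bounded, and Lipschitz between news times, with constants independent of $M$.*

*(b) Let any population $\mathcal P'$ take any actions and trips. Let $N_x(t)$ be its masses and $\nu_{jx}(t,dz)$ its rates of trips. Let $\mathrm{Cost}$ be its expected costs, including riders' waiting and net of terminal payoffs. Then*
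$$\mathrm{Cost}\ \ge\ \mathbb E\int_0^T\Big[\sum_xN_x\sigma_x+\sum_{j,x}\int\theta_{jx}\,d\nu_{jx}\Big]dt-\langle u,\mathcal P'\rangle, \tag{6}$$
*with equality if all actions attain the maximum in (5).*

*(c) A driver's best payoff from state $x$ at time $t$ is $u_x(t)$. She attains it with true scores and maximizing actions.*

*Proof.* (a) Since $G\le\bar F$, the moment assumption makes the right side of (5) locally bounded and locally Lipschitz in $u$, uniformly in $M$. At a state where $u$ is largest, $\theta_{jx}\ge\kappa_{jx}+(c_r+k_x)z$, so the right side is bounded above by a constant. At a state where $u$ is smallest, it is bounded below, because $\sigma_x\ge0$. Conditional expectations preserve bounds on $u$. Solving backward gives the claim.

(b) The masses are continuous in time, so the jumps of $u\cdot N$ at news times have mean zero. Let $N^b_x$ be the mass taking action $b$. Apply the product rule to $u\cdot N$ and substitute the flows into $\dot N$. This gives
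$$-\mathrm{Cost}=\langle u,\mathcal P'\rangle+\mathbb E\int_0^T\Big[\sum_{x,b}N_x^b(\dot u_x+L_x^bu)-\sum_{j,x}\int\theta_{jx}\,d\nu_{jx}\Big]dt .$$
By (5), $\dot u_x+L^b_xu\le-\sigma_x$, with equality for maximizing actions.

(c) Apply (b) from time $t$ to one driver, with $N$ her state distribution. Her payoff is the expected sum of $s+\alpha zs'$ over her trips, minus $\mathrm{Cost}$. By (2), in state $y$ she accumulates $s+\alpha zs'-\theta$ at expected rate at most $\sigma_y$. This also holds when she is offline. So (6) bounds her payoff by $u_x(t)$, and the stated strategy makes both inequalities tight. ∎

## 4 Optimality of Every Equilibrium

**Theorem 4.1.** *In every market of Section 2, the pick-up bonus auction has a Nash equilibrium. Moreover, every profile satisfies*
$$\mathrm{OPT}(\mathcal P)-W\ \le\ \text{total regret of the drivers}.$$
*In particular, every Nash equilibrium has welfare $\mathrm{OPT}(\mathcal P)$.*

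Any pattern of coordination that lowers welfare thus leaves drivers with gains from unilateral deviation that add up to at least the loss. Drivers may still hold out for a higher price, but in equilibrium they do so only when an optimal policy would also keep them waiting.

The proof rests on a bound that holds for all populations at once. We will need this generality for cartels.

**Lemma 4.2.** *Let $R$ and $u$ come from any profile. Then for every population $\mathcal P'$,*
$$\mathrm{OPT}(\mathcal P')\le R+\langle u,\mathcal P'\rangle .$$

*Proof.* Take a policy for $\mathcal P'$ with masses $N_x(t)$. The true scores of its drivers form a Poisson process, with mean count up to $v$ equal to
$$\tilde M_j(t,v)=\sum_xN_xm_{jx}\int\mathbf 1\{\theta_{jx}(t,z)\le v\}\,d\mu(z).$$
Whichever driver the policy assigns, $V-\theta$ is at most the positive part of $V$ minus the lowest true score. That positive part has expectation $\int\bar F_j(1-e^{-\tilde M_j})\,dv$. By Fubini's theorem,
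$$\sum_xN_x\sigma_x=\sum_j\lambda_j\int\bar F_j\,\tilde M_j\,e^{-M_j}\,dv .$$
So (6) bounds the policy's welfare by
$$\langle u,\mathcal P'\rangle+\mathbb E\int_0^T\sum_j\lambda_j\int\bar F_j\big(1-e^{-\tilde M_j}-\tilde M_je^{-M_j}\big)\,dv\,dt. \tag{7}$$
The expression in parentheses is strictly concave in $\tilde M_j$. Its maximum is $\varphi(M_j)$, attained at $\tilde M_j=M_j$. Now apply (4). ∎

*Proof of Theorem 4.1.* By Lemma 3.2(c), total regret is $\langle u,\mathcal P\rangle-U$. Since $W=R+U$, Lemma 4.2 gives the inequality. The auction's allocation is itself a policy, so $W\le\mathrm{OPT}(\mathcal P)$. Existence is proved in Appendix A. ∎

In an equilibrium, $W=R+\langle u,\mathcal P\rangle$. Applying (7) to the equilibrium's own allocation and using strict concavity, we get
$$M_j(t,v)=\tilde M_j(t,v)\quad\text{for almost all }(t,v)\text{ with }\lambda_j(t)\bar F_j(v)>0. \tag{8}$$
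Riders therefore face the same distribution of acceptable scores as if every driver were online and truthful.

## 5 Absence of Price Cycles

We now run the auction in YMW's market. There is one waiting state and one request type, with constant rates $0<\lambda_d<\lambda_r$ and a continuous value distribution. Drivers incur $c_d>0$ per unit of waiting or pick-up time, and leave after one trip. There is no news and the horizon is infinite. A driver's payoff is the limit of her expected payoff up to $T$, as $T\to\infty$.

Let $c=c_r+c_d$. If the continuation payoff is $u$, the true ask is $u+c_dz$ and the bonus is $\alpha cz$. So $u$ is also the base price. Let $Z_N$ be the nearest pick-up time among a mass $N$ of drivers, and define
$$H(N,u)=\lambda_r\,\mathbb E(V-u-cZ_N)^++\lambda_du-c_dN .$$

**Theorem 5.1.** *In this market, for every initial mass $N(0)>0$, a Nash equilibrium exists and all equilibria have the same path $(N(t),u(t))$. Both coordinates converge monotonically to the unique saddle point $(\bar N,\bar u)$ of $H$. The welfare rate there is strictly higher than at the SOSS.*

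The SOSS can be beaten because riders now respond to their actual pick-up times, whereas in YMW's model they respond to the average.

In steady state, (1) and (5) show that the bonus costs $c_d\bar N$ per unit of time. A flat fee of $c_d\bar N/\lambda_d$ per trip recovers this amount. Each driver takes exactly one trip, so the fee leaves the equilibria unchanged, although setting it requires knowing the steady state.

*Proof.* **Step 1: the saddle point.** The first term of $H$ equals
$$\lambda_r\int_u^\infty\bar F(v)\big(1-e^{-Nm((v-u)/c)^{1/\alpha}}\big)dv .$$
Thus $H$ is continuously differentiable, concave in $N$ and convex in $u$, with
$$H_u=\lambda_d-\lambda_r\Pr[V-cZ_N\ge u].$$

Let $\bar v\le\infty$ be the top of the support of $V$. For $N>0$, the variable $V-cZ_N$ has positive density on $(-\infty,\bar v)$. So $H(N,\cdot)$ tends to $+\infty$ in both directions and has a unique minimizer, which lies below $\bar v$.

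The minimum value is concave in $N$. It tends to $-\infty$ as $N\to\infty$. It also does so as $N\to0$, since $H(N,u)\to\lambda_du$ for every $u$. Let $\bar N$ maximize it, with minimizer $\bar u$ and value $\bar H$. The envelope theorem gives $H_N(\bar N,\bar u)=0$. Since $\bar u<\bar v$, the function $H(\cdot,\bar u)$ is strictly concave. Hence
$$H(N,\bar u)<\bar H<H(\bar N,u)\qquad\text{for }N\ne\bar N,\ u\ne\bar u. \tag{9}$$

**Step 2: equilibrium dynamics.** Against any profile, the optimal payoff $u(t)$ is bounded. For the upper bound, choose $a\ge0$ with
$$\lambda_rm\int\mathbb E(V-a-cz)^+d\mu\le c_d/2.$$
By (2) with $\theta=a+cz$, a driver's payoff is at most $a-(c_d/2)\,\mathbb E[\text{wait}]$. In particular, an infinite expected wait gives payoff $-\infty$. For the lower bound, the score $z-K-1$ wins whenever $z<1$. It gives an expected wait of at most $1/(\lambda_rm)$ and a bounded payoff rate.

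By dynamic programming, an equilibrium restricted to $[0,T]$ is an equilibrium of the finite-horizon market with terminal payoff $u(T)$. So (5) and (8) apply, and give
$$\dot N=H_u(N,u),\qquad\dot u=-H_N(N,u). \tag{10}$$

**Step 3: convergence.** By (10), $H$ is constant along the path. Since $u$ is bounded, so is $N$. Put $X=(N-\bar N)(u-\bar u)$. Convexity in $u$ and concavity in $N$ yield
$$\dot X=(u-\bar u)H_u-(N-\bar N)H_N\ \ge\ H(\bar N,u)-H(N,\bar u)\ \ge\ 0.$$
As $X$ is bounded, the last difference is integrable over time. It is uniformly continuous in $t$, so it tends to zero. By (9), $(N,u)\to(\bar N,\bar u)$. Consequently $H=\bar H$ and $X\le0$ along the whole path.

**Step 4: uniqueness and existence.** For positive $N\ne\bar N$, (9) shows that $H(N,\cdot)=\bar H$ has exactly one root on each side of $\bar u$. Let $\hat u(N)$ be the root with $X<0$, and put $\hat u(\bar N)=\bar u$.

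At this root, both $H_u$ and $H_N$ have the sign of $\bar N-N$, by (9), convexity and concavity. So $\hat u'=-H_N/H_u<0$ away from $\bar N$. Also $\hat u$ is continuous at $\bar N$, by (9).

By Step 3, every equilibrium has $u=\hat u(N)$ and $\dot N=H_u(N,\hat u(N))$. This scalar equation has a continuous right side with the sign of $\bar N-N$. It therefore has a unique forward solution, along which $N$ and $u$ converge monotonically.

Conversely, let every driver ask $u(t)+c_dz$ along this solution. Then (10) holds and $u$ is bounded. A driver's dispatch rate tends to $\lambda_d/\bar N$, so her expected wait is finite. Letting $T\to\infty$ in Lemma 3.2(c), with terminal payoff $u(T)$, shows that she earns $u(t)$ and that no strategy with finite expected wait earns more. The profile is thus an equilibrium.

**Step 5: welfare.** The welfare rate at $(\bar N,\bar u)$ is $\bar H$. The SOSS serves riders with $V\ge v^*$, where $\lambda_r\bar F(v^*)=\lambda_d$. For every $u$, its welfare rate equals
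$$\lambda_r\,\mathbb E[V-u-cZ_{n^*};\,V\ge v^*]+\lambda_du-c_dn^*\ <\ H(n^*,u).$$
The inequality is strict because $Z_{n^*}$ is unbounded. Finally, $\min_uH(n^*,u)\le\bar H$. ∎

## 6 The Cost of Collusion

Theorem 4.1 rules out harmful coordination that is self-enforcing. We now allow binding agreements and side payments, in the general model of Section 2.

Measure each driver's payoff relative to the best she can do without ever going online, and measure welfare relative to the sum of these baselines. Welfare then represents gains from trade, and a driver who stays out counts as absent. Lemma 4.2 is unaffected, since both sides shift equally.

Write $\mathcal P=\mathcal O+\mathcal C$, for outsiders and a coalition. A *cartel outcome* is a profile in which almost every outsider best responds. Let $\Pi$ be the coalition's total payoff.

One option for the coalition is a *log-off scheme*: a fraction $1-r$ of its members stays out, and $\mathcal O+r\mathcal C$ plays a Nash equilibrium. Fix one such equilibrium for each $r\in[0,1]$, with continuation payoff $u^r$. Define
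$$h(r)=\langle u^r,\mathcal C\rangle,\qquad \Pi_0=\sup_r\,r\,h(r),\qquad B=h(0).$$
The scheme pays the coalition $rh(r)$. So a coalition within $\delta$ of its best payoff over all cartel outcomes has $\Pi\ge\Pi_0-\delta$. The quantity $B$ adds up what each member could earn by working while all the others strike.

**Theorem 6.1.** *Every cartel outcome satisfies $W-\Pi\ge\mathrm{OPT}(\mathcal O)$. If $\Pi\ge\Pi_0-\delta$, then*
$$W\ \ge\ \mathrm{OPT}(\mathcal P)-B/e-\delta .$$
*If in addition $\mathcal C=\beta\mathcal P$ with $0<\beta<1$, then*
$$W\ \ge\ \frac{\mathrm{OPT}(\mathcal P)}{1+w}-\delta,\qquad\text{where } we^w=\frac{\beta}{e(1-\beta)} .$$

The first statement holds whatever the coalition's motives: it cannot collect more than it adds to welfare. The next theorem, proved in Appendix B, shows that $1/e$ cannot be improved.

**Theorem 6.2.** *Fix $\alpha>0$, $\beta\in(0,1)$ and $\varepsilon_0\in(0,1/e)$. There are a deterministic one-region market, a coalition $\mathcal C=\beta\mathcal P$ and $\delta>0$ such that every cartel outcome within $\delta$ of the coalition's best payoff loses at least $(\beta/e-\varepsilon_0)\,\mathrm{OPT}(\mathcal P)$. There are also a market, a coalition with $B>0$ and $\delta>0$ for which every such outcome loses at least $(1/e-\varepsilon_0)B$.*

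For a payoff-maximizing coalition with a share $\beta$ of every type, the two theorems bracket the worst-case loss as follows.

| Share $\beta$ | 10% | 25% | 50% | 90% |
|---|---|---|---|---|
| Upper bound $w/(1+w)$ | 3.8% | 9.9% | 21.8% | 52.4% |
| Lower bound $\beta/e$ | 3.7% | 9.2% | 18.4% | 33.1% |

*Proof of Theorem 6.1.* Outsiders best respond, so $W=R+\langle u,\mathcal O\rangle+\Pi$. Lemma 4.2 with $\mathcal P'=\mathcal O$ gives the first claim. Writing $\Phi(r)=\mathrm{OPT}(\mathcal O+r\mathcal C)$, the assumption on $\Pi$ then gives
$$W+\delta\ge\Phi(0)+\Pi_0. \tag{11}$$

Apply Lemma 4.2 to the equilibrium chosen for $r$. It is tight at that equilibrium's own population, so
$$\Phi(r')\le\Phi(r)+(r'-r)\,h(r)\qquad\text{for all }r,r'\in[0,1].$$
Exchanging $r$ and $r'$ shows that $h$ is nonincreasing. Summing over fine partitions gives $\Phi(1)-\Phi(0)\le\int_0^1h\,dr$. Since $0\le h(r)\le\min\{B,\Pi_0/r\}$ and $\Pi_0\le B$,
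$$\Phi(1)\le\Phi(0)+\Pi_0+\Pi_0\ln(B/\Pi_0).$$
The last term is read as zero if $\Pi_0=0$.

For any $\omega\ge0$, the maximum of $y\ln(B/y)-\omega y$ over $y$ is $Be^{-1-\omega}$. Hence
$$\mathrm{OPT}(\mathcal P)\le\Phi(0)+(1+\omega)\Pi_0+Be^{-1-\omega}. \tag{12}$$
Taking $\omega=0$ and using (11) proves the second claim.

If $\mathcal C=\beta\mathcal P$, then (4), applied to the equilibrium with $r=0$, gives
$$B=\frac\beta{1-\beta}\langle u^0,\mathcal O\rangle\le\frac\beta{1-\beta}\Phi(0)=we^{1+w}\,\Phi(0).$$
Taking $\omega=w$ in (12) yields $\mathrm{OPT}(\mathcal P)\le(1+w)(\Phi(0)+\Pi_0)$. Now apply (11). ∎

## 7 Discussion & Concluding Remarks

In this model, a platform can leave all forecasting to drivers and lose no welfare to self-enforcing coordination. Only binding agreements are costly, and Section 6 quantifies that cost.

The results have limits. The Poisson assumption ignores spatial correlations left by earlier dispatches, and the bonus relies on the exponent $\alpha$ being correct. Drivers are assumed to share their information about the scenario. The auction does not impose YMW's limits on the speed of price changes. Its subsidy never exceeds rider surplus, by (4), but we recover it without distortion only in the stationary region.

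Two questions remain open. One is the exact worst-case loss for a cartel of share $\beta$, which lies between $\beta/e$ and $w/(1+w)$. The other is how much welfare a forecast-free mechanism can guarantee if it must break even on every trip.

## Appendix A. Existence of an Equilibrium

Consider triples $(N,u,\xi)$ adapted to the news, with the following properties.

- $N\ge0$ is bounded by $C_1$ and is $C_1$-Lipschitz.
- $u$ is bounded by $C_2$ and is $C_2$-Lipschitz between news times.
- $\xi_x(t)$ is a probability distribution over the actions in state $x$.

Give $N$ and $u$ the uniform topology and $\xi$ the weak-* topology of $L^\infty$. The set of triples is convex, compact and metrizable.

From a triple, form the true scores $\theta$ and set
$$M_j(t,v)=\sum_xN_xm_{jx}\int\mathbf 1\{\theta_{jx}\le v\}\,d\mu.$$
Each $\theta_{jx}(t,\cdot)$ is analytic and unbounded, so its level sets are null. Hence $M_j(t,\cdot)$ is continuous and $G_j=\bar F_je^{-M_j}$. Map the triple to the set of all $(N',u',\xi')$ such that:

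- $u'$ solves (5) for this $M$;
- $\xi'_x(t)$ is supported on the maximizers of $L^b_xu$ for almost every $t$;
- $N'$ solves the linear flow equation with the population's initial masses and arrivals, and with jump rate from $x$ to $y$ equal to
$$\sum_b\xi^b_xQ^b_{xy}+\sum_j\lambda_jm_{jx}\int G_j(\theta_{jx}(z))\,\pi_{jx}(y\mid z)\,d\mu(z).$$

Choose $C_2$ by Lemma 3.2(a). Since $G_j\le\bar F_j$, the jump rates are then bounded independently of $N$, and we can choose $C_1$ so that the set maps into itself. The images are nonempty and convex.

To see that the graph is closed, take a convergent sequence of triples. For each $t$, the functions $M_j(t,\cdot)$ converge pointwise, because level sets are null. They are monotone with a continuous limit, so convergence is locally uniform. Since $\bar F_j$ has only countably many jumps, $G_j(\theta_{jx}(z))$ converges for almost every $z$. Dominated convergence and Gronwall's inequality then show that $u'$ converges.

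The jump rates converge weak-*, so every uniform limit point of $N'$ solves the limiting flow equation, whose solution is unique. Finally, the condition on $\xi'$ can be written as
$$\mathbb E\int_0^T\sum_{x,b}(\xi')^b_x\Big(\max_{b'}L^{b'}_xu-L^b_xu\Big)dt=0,$$
which is preserved in the limit.

The Kakutani–Fan–Glicksberg theorem says that a closed-graph correspondence with nonempty convex values, from a nonempty compact convex subset of a locally convex Hausdorff space to itself, has a fixed point. At a fixed point, let drivers report $\theta$ and choose actions by $\xi$. These scores are admissible and generate the masses $N$. By Lemma 3.2(c), every driver best responds. ∎

## Appendix B. Proof of Theorem 6.2

**The market.** Let $T=1$. There is one request type, with rate $1$, value $V\equiv1$ and $c_r=1$. Drivers are present at time $0$ and leave after one trip. Their only cost is a trip cost $\kappa$. All have $m=\varepsilon^{-2-1/\alpha}$. We fix an integer $n$ and let $\varepsilon\to0$.

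For $0\le i\le n$, put
$$p_i=e^{i/n-1},\qquad y_i=\beta e^{-i/(n+1)}.$$
The products $p_iy_i$ increase strictly from $\beta/e$ to $y_n$. The outsiders consist of a mass $1-\beta$ with cost $0$, and a mass $y_i-y_{i+1}$ with cost $p_i$ for each $i<n$. Their total mass is $1-y_n$. Let $\mathcal C=\frac\beta{1-\beta}\mathcal O$.

If every outsider takes a trip, their costs add up to
$$\ell_n=\sum_{i<n}p_i(y_i-y_{i+1})\ \ge\ \frac\beta e\,n\big(1-e^{-1/(n+1)}\big).$$
The right side tends to $\beta/e$ as $n\to\infty$.

Zero-cost drivers have total mass $1$. Consider the policy that serves a request whenever one of them is within time $\varepsilon$. It has $\dot N=-(1-e^{-N/\varepsilon^2})$ and gains at least $1-\varepsilon$ per trip. Hence $\mathrm{OPT}(\mathcal P)\to1$.

**A bound on pay.** Fix a cartel outcome, and let $u(t)$ be the optimal payoff of a zero-cost driver. It is nonincreasing, with $u(1)=0$. Put $p=u(0)$, which is at most $1$ by (3). By (5),
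$$-\dot u=m\int_u^\infty(v-u)^{1/\alpha}G(t,v)\,dv\ \ge\ \varepsilon^{-2}\int_{p+\varepsilon}^\infty G(t,v)\,dv .$$
Integrating over time gives
$$\int_0^1\int_{p+\varepsilon}^\infty G(t,v)\,dv\,dt\le\varepsilon^2. \tag{13}$$
For almost every $v\le1$, we have $\Pr[S_2>v]=(1+M)e^{-M}\le2\sqrt{G}$. So (13) and the Cauchy–Schwarz inequality give
$$\int_0^1\mathbb E\big(\min\{1,S_2\}-p\big)^+dt\le3\varepsilon .$$
By (3), any group of drivers that makes $q$ trips is paid at most $pq+3\varepsilon$.

**The outsiders' response.** An outsider with cost $\kappa<p$ can secure $p-\kappa$ by copying a zero-cost driver's optimal strategy. Suppose such outsiders have mass $A$, of which $A'$ is never dispatched. The bound on pay gives
$$A(p-\kappa)\le(A-A')(p-\kappa)+3\varepsilon,$$
so $A'\le3\varepsilon/(p-\kappa)$.

Take any sequence of cartel outcomes with $\varepsilon\to0$ and $p\to p_\infty$, and set $p_{-1}=0$. If $p_\infty\in(p_{i-1},p_i]$, outsiders make at least $1-y_i-o(1)$ trips. The coalition then makes at most $y_i+o(1)$, so
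$$\Pi\le p_iy_i+o(1). \tag{14}$$
If $p_\infty=0$, then $\Pi\le o(1)$.

**The coalition's best payoff.** Fix $\zeta\in(0,y_n)$. The coalition can keep out everyone except a mass $y_n-\zeta$ of zero-cost members, and let a Nash equilibrium be played. At least a mass $\zeta$ of requests then goes unserved, so $\int_0^1e^{-M(t,1)}dt\ge\zeta$. By (13), $\zeta(1-p-\varepsilon)\le\varepsilon^2$. Thus $p\to1$, and the coalition earns $(y_n-\zeta)p\to y_n-\zeta$. Since $\zeta$ is arbitrary, its best payoff is at least $y_n-o(1)$.

**Conclusion.** Take $\delta=\varepsilon$ and any sequence of $\delta$-optimal cartel outcomes. Because $p_iy_i<y_n$ for $i<n$, (14) forces every limit point of $p$ to exceed $p_{n-1}$. Hence all but $o(1)$ of the outsiders are dispatched, and $W\le1-\ell_n+o(1)$. Choosing $n$ large and then $\varepsilon$ small proves the first claim.

For the second claim, delete the coalition's positive-cost members from the market. The argument is unchanged. Now $0<B\le\beta$, because the coalition has mass $\beta$ and each member's optimal payoff lies in $(0,1]$. So the loss is at least $\ell_n-o(1)\ge(1/e-\varepsilon_0)B$, for $n$ large and then $\varepsilon$ small. ∎
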